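\documentclass[11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbf P}
\newcommand{\GG}{\mathcal G}
\newcommand{\dn}{{\downarrow}}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The characteristic imset polytope of Bayesian networks\\ with partially ordered nodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In 2012, J.~Xi and R.~Yoshida proved that the characteristic imset polytope (cim-polytope) of the Bayesian networks with a given total order on the nodes is a product of simplices, and they found its edges and facets. In applications, however, the order is rarely known completely. In this paper we replace it by a partial order. Call a partial order \emph{thin} if no two nodes are both incomparable with two others. Examples are total orders, orders known up to an error of one position, and sequences of tiers with at most three nodes each. We first determine all edges and all facets of the cim-polytope of every thin order. The facets are cut inequalities of a network and explicit liftings of cluster inequalities, and there can be doubly exponentially many of them. We then show that the hypothesis is sharp: these two kinds of inequalities describe the cim-polytope of a partial order if and only if the order is thin. Finally, we extend the edge and inequality descriptions to networks with forbidden edges, fixed edges between comparable nodes, or a bounded number of parents.
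\end{abstract}

\noindent\textbf{Key words.} Bayesian network, characteristic imset polytope, partial order, cluster inequality, network flow.

\noindent\textbf{AMS subject classifications.} 52B12, 52B20, 62H22, 90C57.

\section{Introduction}

A Bayesian network (BN) encodes conditional independences among random variables by a directed acyclic graph (DAG). A standard way to learn a BN is to maximize a quality criterion, such as BIC, over a class of DAGs on the node set $N$. Studen\'y, Hemmecke and Lindner \cite{SHL} represented each Markov equivalence class of DAGs by a $0$-$1$ vector, its \emph{characteristic imset}. The usual criteria are affine functions of this vector, so learning becomes a linear program over the convex hull of the imsets, the \emph{cim-polytope} of the class.

To use this formulation one needs the edges or the facets of the polytope, and these are known for few classes. Xi and Yoshida \cite{XY} treated the DAGs that respect a total order on $n$ nodes. Their polytope is $\Delta_1\times\Delta_3\times\dots\times\Delta_{2^{n-1}-1}$, of the full dimension $2^n-n-1$. For DAGs with a fixed skeleton, Linusson, Restadh and Solus \cite{LRS} found the edges when the skeleton is a tree or a cycle, and Hollering, Johnson and Solus \cite{HJS} found a complete system of inequalities when it is a tree. Coons, Hollering and Chakrabarty Paul \cite{CHP} described the polytope of DAGs with at most one parent per node, and gave families of facets for two parents. Linusson and Restadh \cite{LR} asked whether the edges of the polytope of all DAGs are given by the \emph{rhombus criterion}. They confirmed this for $n\le5$ and noted that it holds for tree skeletons and for total orders.

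A total order is a strong assumption, and the treatment of uncertain or partly known orders is raised as a problem in \cite{XY}. Time stamps, for instance, order two variables only if their periods of measurement do not overlap. Learning under a partial order has been studied by dynamic programming \cite{PK}, but we know of no earlier description of the corresponding polytopes.

In this paper we extend the theorem of Xi and Yoshida from total orders to all \emph{thin} orders, those whose incomparability graph has no cycle of length four. First, we prove that the rhombus criterion gives all edges (Theorem \ref{thm:edge}). Second, we list all facets, each exactly once (Theorem \ref{thm:facet}). These polytopes have full dimension and are far from products of simplices: if each node may be misplaced by one position, there are at least $2^{2^{n-3}}$ facets. Third, we prove that our two kinds of inequalities fail to describe the polytope of \emph{every} order that is not thin (Theorem \ref{thm:iff}). Lastly, we allow restrictions on the parent sets (Theorem \ref{thm:restrict}).

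Our inequalities grow out of known ones. Without an order, the cut inequalities are the specific inequalities of Studen\'y and Vomlel \cite{SV}, and Studen\'y and Haws \cite{SH} showed that they express the nonnegativity of the family variables. Cluster inequalities are due to Jaakkola, Sontag, Globerson and Meila \cite{JSGM} and, in generalized form, to Cussens \cite{Cus}. A partial order makes the cluster inequalities stronger, but the stronger versions distinguish Markov equivalent graphs and so are not functions of the imset. Our main step, Lemma \ref{lem:flow}, shows that for a thin order one choice of family variables is best for all of them at once. Hence they can be projected to imset space one at a time.

Section \ref{sec:def} fixes the notation. Section \ref{sec:thin} states the results for thin orders, and Section \ref{sec:gen} treats arbitrary orders and restricted parent sets. Section \ref{sec:lemmas} contains three lemmas, from which the theorems are derived in Sections \ref{sec:proof3} and \ref{sec:proof4}. Section \ref{sec:dis} closes with computational remarks and open problems.

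\section{Definitions and propositions for partially ordered nodes}\label{sec:def}

Let $\prec$ be a strict partial order on a set $N$ of $n\ge2$ nodes. We write $S+v$ for $S\cup\{v\}$ and $S-v$ for $S\setminus\{v\}$, and we put
\[
D(v)=\{w: w\prec v\},\qquad \dn S=S\cup\bigcup_{v\in S}D(v).
\]
A set $I$ is an \emph{ideal} if $\dn I=I$. An \emph{antichain} is a set of pairwise incomparable nodes.

\begin{defn}
Let $\GG_\prec$ be the class of DAGs over $N$ that have an underlying (topological) ordering extending $\prec$. For $|S|\ge2$, the \emph{characteristic imset} has $c_G(S)=1$ if $S-v\subseteq pa_G(v)$ for some $v\in S$, and $c_G(S)=0$ otherwise. The cim-polytope of $\prec$ is $\PP_\prec=\mathrm{conv}\{c_G:G\in\GG_\prec\}$.
\end{defn}

Since $\PP_\prec$ contains the polytope of any total order extending $\prec$, its dimension is $2^n-n-1$ by \cite{XY}.

\begin{defn}
The \emph{incomparability graph} joins each two incomparable nodes. The order is \emph{thin} if this graph has no cycle of length four, induced or not.
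\end{defn}

The next proposition is a special case of Fishburn's representation of interval orders \cite{Fis}.

\begin{prop}\label{prop:tiers}
The order $\prec$ is thin if and only if $N$ is the union of sets $K_1,\dots,K_q$, called \emph{tiers}, such that:
\begin{itemize}
\item $|K_t|\le3$, $|K_t\cap K_{t+1}|\le1$, and neither of $K_t,K_{t+1}$ contains the other;
\item the tiers containing any given node are consecutive;
\item $w\prec v$ exactly when the last tier of $w$ comes before the first tier of $v$.
\end{itemize}
\end{prop}

\begin{proof}
Given such tiers, the incomparability graph is the union of the complete graphs on them. Each tier meets the earlier ones in at most one node, so every cycle lies in one tier.

Conversely, let $\prec$ be thin. The sets $D(v)$ are nested: if $w\in D(v)\setminus D(v')$ and $w'\in D(v')\setminus D(v)$, then $w$ and $v$ are both incomparable with $w'$ and $v'$. Let $\emptyset=D_1\subsetneq\dots\subsetneq D_q$ be the distinct sets $D(v)$. Put $N_t=\{v:D(v)\subseteq D_t\}$ and $K_t=N_t\setminus D_t$. The last two conditions follow at once. In particular $K_t$ is an antichain, so $|K_t|\le3$. Transitivity gives $D_{t+1}\subseteq N_t$. Therefore $K_t\setminus K_{t+1}=D_{t+1}\setminus D_t$ and $K_{t+1}\setminus K_t=N_{t+1}\setminus N_t$ are nonempty. One node from each of them and two nodes of $K_t\cap K_{t+1}$ would form a cycle of length four.
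\end{proof}

For a thin order we fix such tiers and write $N_t=K_1\cup\dots\cup K_t$ and $N_t^-=N_t\setminus K_{t+1}$. The node of $K_t\cap K_{t+1}$, if there is one, is the \emph{link} $u_t$. We use three consequences of Proposition \ref{prop:tiers} freely. The set $N_t$ is an ideal in which the nodes of $K_t$ are maximal. Every node of $N_t^-$ precedes every node outside $N_t$. Every antichain with at least two nodes lies in exactly one tier.

The rest of this section applies to every partial order.

\begin{defn}
The \emph{family network} $\Gamma$ is the digraph on $2^N$ with an arc $(S,v)$ from $S$ to $S+v$ whenever $v\notin\dn S$. The node $v$ is the \emph{label} of this arc. A \emph{flow} is a nonnegative function $\eta$ on the arcs. Its \emph{boundary} $\partial\eta(T)$ is the flow into $T$ minus the flow out of $T$. It is an \emph{$r$-flow} if each label carries total flow $r$. For $m:2^N\to\R$ we put $\nabla m(S,v)=m(S+v)-m(S)$, so that $\ip{m}{\partial\eta}=\ip{\nabla m}{\eta}$.
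\end{defn}

The network is acyclic, and every set can be reached from $\emptyset$. Connectivity in $\Gamma$ always ignores directions. The \emph{arcs of} $G\in\GG_\prec$ are the arcs $(pa_G(v),v)$. Their indicator $\eta_G$ is a $1$-flow, the vector of family variables of $G$.

\begin{prop}\label{prop:local}
Choose an arc $(S_v,v)$ for every $v$. These are the arcs of a graph in $\GG_\prec$ if and only if the relation $w\in\dn S_v$ is acyclic on every antichain.
\end{prop}

\begin{proof}
Write $w\Rightarrow v$ if $w\in\dn S_v\cup D(v)$. The choice gives a graph in $\GG_\prec$ exactly when $\Rightarrow$ is acyclic. This relation has no loops, and $w\prec w'\Rightarrow v$ implies $w\Rightarrow v$. So the nodes of a shortest cycle form an antichain.
\end{proof}

It is convenient to change coordinates. Given $c\in\R^{2^n-n-1}$, set $c(\emptyset)=0$ and $c(\{v\})=1$, and define $x$ by the equivalent formulas
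\begin{equation}\label{eq:x}
x(T)=\sum_{S\supseteq T}(-1)^{|S\setminus T|}c(S),\qquad c(S)=\sum_{T\supseteq S}x(T).
\end{equation}
We regard $c$ and $x$ as the same point, and we write $x(U)=\sum_{T\in U}x(T)$ for $U\subseteq2^N$. Up to sign and translation, $x$ is the standard imset. For every flow,
\begin{equation}\label{eq:c}
\sum_{T\supseteq S}\partial\eta(T)=\sum_{v\in S}\ \sum_{R\supseteq S-v}\eta(R,v).
\end{equation}
Thus $c_G$ corresponds to $x_G=\partial\eta_G$, as in \cite{SH}. Taking $S=\{v\}$ shows that the boundary of a flow determines its total on each label. In particular, any flow with boundary $x$ is a $1$-flow.

\begin{defn}
A collection $U\subseteq2^N$ is \emph{closed} if no arc leaves it. Its \emph{cut inequality} is $x(U)\ge0$.

A \emph{cluster} is a pair $(C,k)$ with $C\subseteq N$ and $1\le k<|C|$. It is an \emph{antichain cluster} if $C$ is an antichain. Let $f_{C,k}(S,v)=1$ if $v\in C$ and $|\dn S\cap C|\ge k$, and let $f_{C,k}(S,v)=0$ otherwise. A \emph{lifted cluster inequality} is an inequality $\ip{m}{x}\le|C|-k$ with $\nabla m\le f_{C,k}$.
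\end{defn}

\begin{prop}\label{prop:valid}
Every $G\in\GG_\prec$ has $\ip{f_{C,k}}{\eta_G}\le|C|-k$. All cut inequalities and lifted cluster inequalities are valid on $\PP_\prec$.
\end{prop}

\begin{proof}
In an underlying ordering extending $\prec$, the first $k$ nodes of $C$ contribute nothing to $\ip{f_{C,k}}{\eta_G}$. Moreover $\ip{m}{x_G}=\ip{\nabla m}{\eta_G}$, and $x_G(U)$ is the number of arcs of $G$ entering $U$.
\end{proof}

We also use two classical facts \cite[Chapters 11 and 13]{Sch}. Let $y$ be a function with sum zero on the vertices of an acyclic digraph. A flow with boundary $y$ exists if and only if $y(U)\ge0$ for every $U$ that no arc leaves (Gale's theorem). These flows form a polytope, whose vertices are integral when $y$ is.

\section{The cim-polytopes for thin orders}\label{sec:thin}

\subsection{Combinatorial description of edges on $\PP_\prec$}

Two graphs are \emph{neighbors} if their characteristic imsets are the ends of an edge of the polytope.

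\begin{thm}\label{thm:edge}
Let $\prec$ be thin, and let $G,H\in\GG_\prec$ have $c_G\ne c_H$. Then $G$ and $H$ are neighbors if and only if all $G',H'\in\GG_\prec$ with $c_{G'}+c_{H'}=c_G+c_H$ satisfy $\{c_{G'},c_{H'}\}=\{c_G,c_H\}$.
\end{thm}

\begin{proof}
Deferred to Section \ref{sec:proof3}.
\end{proof}

\begin{rem}\label{rem:total}
For a total order, $\Gamma$ is a tree and $\partial$ is injective. So $G'$ and $H'$ can only arise by exchanging parent sets between $G$ and $H$. The theorem then says that neighbors are the graphs differing at exactly one node, as in \cite{XY}. For every thin order the condition can be tested in time polynomial in $n$; see Section \ref{sec:lp}.
\end{rem}

\subsection{$\PP_\prec$ as a direct product}

\begin{prop}\label{prop:prod}
For every partial order, $\PP_\prec$ is a direct product with one factor for each component of the incomparability graph. A component $\{v\}$ gives the simplex $\Delta_{2^{|D(v)|}-1}$.
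\end{prop}

\begin{proof}
No node lies between two incomparable nodes. Hence the components can be numbered $M_1,\dots,M_p$ so that all of $M_i$ precedes all of $M_j$ for $i<j$. By Proposition \ref{prop:local}, parent sets in different components can be chosen independently. If $M_i$ is the last component meeting $S$, then $c_G(S)$ depends only on the parent sets in $M_i$. So the vertex set is a product, and so is its convex hull. For $M_i=\{v\}$ the vectors $(\one[T\subseteq S])_{\emptyset\ne T\subseteq D(v)}$, with $S\subseteq D(v)$, are affinely independent by triangularity.
\end{proof}

The real task is to describe the other factors. A component of a thin order can be arbitrarily large.

\subsection{Expression of facets of $\PP_\prec$}

\begin{defn}
A \emph{bond} is a closed collection $U$ such that $U$ and $2^N\setminus U$ both induce nonempty connected subgraphs of $\Gamma$. It \emph{blocks} the node $v$ if every arc $(S,v)$ with $S\subseteq D(v)$ enters $U$.
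\end{defn}

\begin{defn}\label{def:adm}
Let $\prec$ be thin, and let $(C,k)$ be a cluster with $C\subseteq K_t$. A collection $W\subseteq2^N$ is \emph{admissible} for $(C,k)$ if it is empty, or if the link $u_t$ exists, lies in $C$, and
\begin{itemize}
\item[(W1)] every $T\in W$ has $u_t\notin T$, $T\not\subseteq N_t$ and $|T\cap C|<k$;
\item[(W2)] every arc leaving $W$ has label $u_t$;
\item[(W3)] some arc leaves each connected component of $W$.
\end{itemize}
\end{defn}

\begin{thm}\label{thm:facet}
Let $\prec$ be thin. The following inequalities define all facets of $\PP_\prec$, each exactly once:
\begin{itemize}
\item[\rm(I)] $x(U)\ge0$, for each bond $U$ that blocks no node;
\item[\rm(II)] for each antichain cluster $(C,k)$ and each $W$ admissible for it,
\[
\begin{array}{rl}
c(C)-x(W)\le1 & \text{if } k=|C|-1,\\[3pt]
\sum_{v\in C}c(C-v)-c(C)-x(W)\le2 & \text{if } |C|=3,\ k=1.
\end{array}
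\]
\end{itemize}
\end{thm}

\begin{proof}
Deferred to Section \ref{sec:proof3}.
\end{proof}

Put $m_{C,k}(T)=\max(0,|T\cap C|-k)$. By \eqref{eq:x}, both forms of (II) read
\begin{equation}\label{eq:II}
\ip{m_{C,k}-\one_W}{x}\le|C|-k.
\end{equation}

\begin{ex}[Disjoint tiers]
Without links, $W$ is always empty. The network consists of the cubes $\{R\cup X:X\subseteq K_t\}$, for $R\subseteq N_{t-1}$, joined in a tree-like way at single sets. Each bond therefore comes from a nonempty proper up-set of one cube. So a tier with one, two or three nodes, preceded by $p\ge1$ nodes, contributes
\[
2^p,\qquad 4\cdot2^p+1,\qquad 18\cdot2^p+5
\]
facets, respectively. The first tier contributes $0$, $2$ or $13$. The first count in each list is that of \cite{XY}.
\end{ex}

\begin{ex}[An order known up to one position]\label{ex:band}
Let $N=\{1,\dots,n\}$ with $n\ge3$, and let $i\prec j$ when $j-i\ge2$. The tiers are $\{t,t+1\}$. Every subcollection of $\{R+n:R\subseteq\{1,\dots,n-3\}\}$ is admissible for $(\{n-2,n-1\},1)$. Hence there are at least $2^{2^{n-3}}$ facets. For $n=3$ the polytope has ten vertices and nine facets:
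\[
\begin{array}{ll}
\text{(I)} & c(12)\ge0,\quad 0\le c(13)\le1,\quad 0\le c(123)\le c(23),\quad c(123)\le c(12)+c(13);\\[2pt]
\text{(II)} & c(12)\le1,\quad c(23)\le1,\quad c(12)+c(13)+c(23)-c(123)\le2.
\end{array}
\]
The last one has $C=\{1,2\}$ and $W=\{\{3\}\}$.
\end{ex}

\section{The cim-polytopes for general orders and restricted graphs}\label{sec:gen}

\subsection{Arbitrary partial orders}

Cut and lifted cluster inequalities are defined for every partial order. The next theorem determines exactly when they suffice. It allows all clusters, not only antichains, and all liftings $m$.

\begin{thm}\label{thm:iff}
Let $\prec$ be any partial order. The cut inequalities and the lifted cluster inequalities describe $\PP_\prec$ if and only if $\prec$ is thin.
\end{thm}

\begin{proof}
Deferred to Section \ref{sec:proof4}.
\end{proof}

\subsection{Graphs with forbidden or fixed edges}

Let $\prec$ be thin. Call a set $E$ of arcs of $\Gamma$ \emph{stable} if $(S,u_t)\in E$ implies $(S\cap N_t,u_t)\in E$ for every link $u_t$. We obtain a stable set by forbidding any directed edges, bounding the numbers of parents, and fixing any edges $w\to v$ with $w\prec v$. If there are no links, every $E$ is stable. Let $\GG_{\prec,E}$ consist of the graphs in $\GG_\prec$ with all arcs in $E$, and let $\PP_{\prec,E}$ be its cim-polytope.

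\begin{thm}\label{thm:restrict}
Let $\prec$ be thin and $E$ stable. Then Theorem \ref{thm:edge} holds for $\GG_{\prec,E}$. Moreover, $\PP_{\prec,E}$ is described by the inequalities
\begin{itemize}
\item $x(U)\ge0$, where no arc of $E$ leaves $U$;
\item $\ip{m}{x}\le|C|-k$, where $(C,k)$ is an antichain cluster, $m$ is integral, and $f_{C,k}-\nabla m$ takes only the values $0$ and $1$ on $E$.
\end{itemize}
\end{thm}

\begin{proof}
Deferred to Section \ref{sec:proof4}.
\end{proof}

\begin{rem}
For a total order, inverting \eqref{eq:c} gives
\[
\eta(S,v)=\sum_{S\subseteq T\subseteq D(v)}(-1)^{|T\setminus S|}c(T+v).
\]
So each node contributes a single simplex, whose barycentric coordinates are the $\eta(S,v)$ with $(S,v)\in E$. This gives the facets under a bound on the number of parents, which \cite{XY} asks for. It also shows that a node with fixed parents contributes one simplex, rather than the several copies stated in the arXiv version of \cite{XY}.
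\end{rem}

\section{Decomposing and choosing flows}\label{sec:lemmas}

\subsection{One tier}

Let $|K|\le3$. A \emph{table} is a list of $r$ DAGs over $K$, its \emph{rows}. Its \emph{column} $v$ is the multiset of the $r$ parent sets of $v$. A \emph{swap} exchanges two entries of one column, provided that both rows stay acyclic. The real version of part (a) below is known \cite{BC,CJKB}; we need it over the integers.

\begin{lem}\label{lem:table}
\begin{itemize}
\item[\rm(a)] For each $v\in K$, let a column of $r$ subsets of $K-v$ be given. Suppose that for each cluster $(C,k)$ in $K$, the columns of $C$ contain at most $r(|C|-k)$ entries $S$ with $|S\cap C|\ge k$. Then they are the columns of a table.
\item[\rm(b)] Two tables with the same columns are connected by swaps, up to the order of rows.
\end{itemize}
\end{lem}

\begin{proof}
After adding isolated nodes we may assume $K=\{i,j,l\}$. An entry with two elements is \emph{full}. Both parts are proved by induction on $r$.

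(a) Let $s(C,k)$ be the number of entries counted for $(C,k)$. We remove one acyclic row so that the hypothesis holds for $r-1$.

\emph{Case 1: some column, say $l$, has a full entry.} The bounds for $\{i,l\}$ and $\{j,l\}$ show that columns $i$ and $j$ each have an entry avoiding $l$. Suppose column $i$ contains $\emptyset$ and column $j$ contains $\{i\}$, or the same holds with $i,j$ exchanged. Then we remove a complete DAG, which lowers every $s(C,k)$ by $|C|-k$.

Otherwise the entries avoiding $l$ in these two columns are all nonempty or all empty. The first option gives $s(K,1)\ge2r+1$, so they are all empty. Now the entries counted by $s(\{i,j\},1)$ are full, so $s(\{i,j\},1)\le s(K,2)-1\le r-1$. Also $s(\{i,l\},1)+s(\{j,l\},1)$ counts every nonempty entry, and it counts the full entry of column $l$ twice. So $s(K,1)\le2r-1$. We can therefore remove the row $i\to l\leftarrow j$, which lowers by one all counts other than $s(\{i,j\},1)$.

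\emph{Case 2: no entry is full.} We may assume that some entry is nonempty. Say that an entry $\{i\}$ in column $j$ \emph{lies on} the pair $\{i,j\}$, and call a pair \emph{saturated} if $r$ entries lie on it. This entry can be made full without breaking the hypothesis, unless the other pair $\{j,l\}$ containing $j$ is saturated. If some nonempty entry can be made full, we apply Case 1 and then shrink the entry again.

If none can, then some pair is saturated, and an entry on it yields a second saturated pair. As $s(K,1)\le2r$, no entry lies on the third pair. So all $2r$ nonempty entries are in the column of the node common to the two saturated pairs. This is impossible.

(b) Swaps are reversible, so it suffices to create a common row by swaps in both tables. Note that a row stays acyclic if an entry is replaced by $\emptyset$, or if the entry of a childless node is replaced by anything. We first show:
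\begin{itemize}
\item[$(*)$] If column $i$ contains $\emptyset$ and column $j$ contains $\{i\}$, then swaps create a row with both entries.
\end{itemize}
Indeed, a row with $pa(j)=\{i\}$ and $pa(i)\ne\emptyset$ is the path $l\to i\to j$. Its $j$-entry can be swapped with that of any row with $pa(i)=\emptyset$.

Suppose that some table with the given columns has a complete row, ordered $i,j,l$. Then $(*)$ and one swap in column $l$ create this row in both of our tables. So we assume that complete rows never occur. Consequently, a row in which some node has both a parent and a child is a path.

If no entry is a singleton, each row has at most one nonempty entry, and the tables agree. So let column $j$ contain $\{i\}$. If column $i$ does not contain $\emptyset$, both tables contain $l\to i\to j$. Otherwise, listing parent sets in the order $i,j,l$, we obtain from $(*)$ a row $\sigma=(\emptyset,\{i\},X)$ in the first table and a row $\sigma'=(\emptyset,\{i\},X')$ in the second. We may assume $X\ne X'$.

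The first table has a row $\rho$ with $pa(l)=X'$. If $X=\emptyset$, or if $l$ is childless in $\rho$, a swap turns $\sigma$ into $\sigma'$. The same applies to a row $\rho'$ with $pa(l)=X$ in the second table. In the remaining case $X$ and $X'$ are singletons. Exchanging the tables if necessary, we have $X=\{i\}$ and $X'=\{j\}$, and
\[
\rho=(j\to l\to i),\qquad \rho'=(i\to l\to j).
\]
The first table then has a row $\tau$ with $pa(j)=\{l\}$. If $j$ has a child in $\tau$, then $\tau=(l\to j\to i)$, and swapping the $i$-entries of $\tau$ and $\rho$ makes $j$ childless in $\tau$. Now swapping the $j$-entries of $\tau$ and $\sigma$ turns $\sigma$ into $\rho'$.
\end{proof}

\subsection{Gluing the tiers}

For the rest of this section $\prec$ is thin. An \emph{exchange} in a list of graphs of $\GG_\prec$ replaces two members $G,H$ by graphs $G',H'\in\GG_\prec$ with $\eta_{G'}+\eta_{H'}=\eta_G+\eta_H$. The gluing argument below is the one familiar from toric fiber products \cite{Sul}.

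\begin{lem}\label{lem:glue}
\begin{itemize}
\item[\rm(a)] Let $\eta$ be an integral $r$-flow such that
\begin{equation}\label{eq:cl}
\ip{f_{C,k}}{\eta}\le r(|C|-k)\quad\text{for all antichain clusters }(C,k).
\end{equation}
Then $\eta=\eta_{G_1}+\dots+\eta_{G_r}$ with all $G_i\in\GG_\prec$.
\item[\rm(b)] Any two such decompositions are connected by exchanges, up to order.
\item[\rm(c)] The $1$-flows satisfying \eqref{eq:cl} form the polytope $\mathbf F=\mathrm{conv}\{\eta_G:G\in\GG_\prec\}$.
\end{itemize}
\end{lem}

\begin{proof}
For $v\in K_t$, the \emph{pattern} of the arc $(S,v)$ on $K_t$ is $\dn S\cap K_t$. By Proposition \ref{prop:local}, one arc per label gives a graph in $\GG_\prec$ exactly when the patterns on each tier are the parent sets of a DAG.

(a) By Lemma \ref{lem:table}(a), the arcs with labels in $K_t$, taken with multiplicity, can be grouped into $r$ rows with acyclic patterns. The set $K_{t+1}\cap N_t$ contains at most the link. So the rows for $K_{t+1}$ can be matched with the rows already built for $N_t$, in such a way that matched rows have the same arc at the link. Induction on $t$ gives the graphs.

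(b) Suppose that two lists agree, graph by graph, on the parent sets of all nodes of $N_t$, where $N_0=\emptyset$. For $v\in K_{t+1}$, let $A_v$ consist of $v$, of all of $N_t$ if $v=u_t$, and of all of $N\setminus N_{t+1}$ if $v=u_{t+1}$. Each tier other than $K_{t+1}$ lies inside $A_v$ or is disjoint from it. Hence a swap in column $v$ of the pattern table of $K_{t+1}$ is realized by an exchange, in which two graphs trade their parent sets on $A_v$. If there is no link $u_t$, any two graphs may also trade their parent sets on $N_t$.

These exchanges keep each restriction to $N_t$ intact and only move it to another graph. By Lemma \ref{lem:table}(b) we can make the two pattern tables equal, row by row. Swapping equal patterns, and trading on $N_t$ if there is no link, then moves each restriction to $N_t$ and each arc with label in $K_{t+1}\setminus N_t$ to the required row. Now the lists agree on $N_{t+1}$, and we continue by induction.

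(c) The $1$-flows satisfying \eqref{eq:cl} form a rational polytope containing $\mathbf F$. Apply (a) to an integral multiple of each of its vertices.
\end{proof}

\subsection{A flow that is best for all clusters}

For $t<q$ and $R\subseteq N_t^-$, define the \emph{branch}
\[
B(t,R)=\{T\subseteq N:T\cap N_t^-=R\}.
\]
Its \emph{ends} are $R$ and, if the link exists, $R+u_t$. Its other members, those not contained in $N_t$, are \emph{inner}. If $v\in N_t^-$ and $(S,v)$ is an arc, then $S\subseteq N_t$. Therefore
\begin{equation}\label{eq:branch}
\text{every arc incident with an inner set of a branch lies within that branch.}
\end{equation}

An arc $(S,u_t)$ with $S\not\subseteq N_t$ is called \emph{$t$-late}. Let $(C,k)$ be a cluster in $K_t$, and let $(S,v)$ be an arc with $v\in C$. If $S\subseteq N_t$, then $\dn S\cap C=S\cap C$. Otherwise the arc is $t$-late and $\dn S\cap C=C-v$. Hence, for every arc,
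\begin{equation}\label{eq:late}
(f_{C,k}-\nabla m_{C,k})(S,v)=
\begin{cases}
1&\text{if $(S,v)$ is $t$-late, $v\in C$ and $|S\cap C|<k$,}\\
0&\text{otherwise.}
\end{cases}
\end{equation}
By (W1) and (W2), every arc leaving an admissible $W$ falls under the first case. So \eqref{eq:II} is a lifted cluster inequality, and it is valid.

\begin{lem}\label{lem:flow}
Let $E$ be stable, and let $y$ be the boundary of a flow supported on $E$. Then there is a flow $\eta$ on $E$ with boundary $y$, integral if $y$ is, with the following property. For every antichain cluster $(C,k)$ there is an integral $m$ such that $f_{C,k}-\nabla m\in\{0,1\}$ on $E$ and
\[
\ip{f_{C,k}}{\eta}=\ip{m}{y}.
\]
If $E$ contains all arcs, we can take $m=m_{C,k}-\one_W$ with $W$ admissible.
\end{lem}

\begin{proof}
Let $z_t$ be the total flow on the $t$-late arcs, with $z_t=0$ if there is no link $u_t$. Among the flows on $E$ with boundary $y$, those minimizing $(z_1,\dots,z_{q-1})$ lexicographically form a face. Let $\eta$ be a vertex of this face. It is integral if $y$ is.

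Fix a link $u=u_t$ and a branch $B=B(t,R)$, and call $(R,u)$ its \emph{base arc}. Let $U_R$ consist of the sets that can be reached from $R+u$ within $B$, without using the base arc, by moving forward along arcs of $E$ and backward along arcs with positive flow.

\emph{We claim that $R\notin U_R$.} Otherwise take a simple path of this kind from $R+u$ to $R$. It traverses backward some arc $(S,u)\in E$ with $S\cap N_t=R$, so the base arc is in $E$ by stability. Send a small amount $\varepsilon>0$ around the cycle formed by the path and the base arc. The boundary and the total on label $u$ do not change, and the base arc gains $\varepsilon$. All other arcs of $B$ with label $u$ are $t$-late, so $z_t$ falls by $\varepsilon$. Now let $s<t$. If $u_s=u$, those arcs are also $s$-late, so $z_s$ changes by $0$ or $-\varepsilon$. If $u_s\ne u$, no arc of $B$ has label $u_s$, so $z_s$ is unchanged. This contradicts the choice of $\eta$ and proves the claim.

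Put $g_R=\one_{\{T\in B:\,u\in T\}}-\one_{U_R}$. By the claim, $g_R$ vanishes except on inner sets of $B$. So $\nabla g_R=0$ on the base arc and, by \eqref{eq:branch}, on all arcs not within $B$. No other arc $e\in E$ leaves $U_R$, and for such an arc
\[
\nabla g_R(e)=\one[e\text{ is $t$-late}]-\one[e\text{ enters }U_R].
\]
If such an arc enters $U_R$, then $\eta(e)=0$, since otherwise its tail would be in $U_R$.

Now let $(C,k)$ be a cluster in $K_t$. If $u_t$ exists and lies in $C$, put
\[
m=m_{C,k}+\sum_{R\subseteq N_t^-,\ |R\cap C|<k}g_R .
\]
Otherwise put $m=m_{C,k}$. By \eqref{eq:late}, $f_{C,k}-\nabla m$ takes values in $\{0,1\}$ on $E$, and it vanishes wherever $\eta$ is positive. Thus $\ip{f_{C,k}}{\eta}=\ip{\nabla m}{\eta}=\ip{m}{y}$.

Finally, suppose that $E$ contains all arcs. Every $T\in B$ containing $u$ is reached from $R+u$ by adding the nodes of $T\setminus N_t$ in an order extending $\prec$. Hence $g_R=-\one_{W_R}$, where $W_R=\{T\in U_R:u\notin T\}$. Let $W$ be the union of the $W_R$ with $|R\cap C|<k$. Condition (W1) holds by the claim. An arc leaving $W_R$ ends in $U_R$, which gives (W2). For (W3), take $T\in W_R$ and a path as above from $R+u$ to $T$. After its last set containing $u$, the path crosses backward an arc leaving $W_R$, and from then on it stays in $W_R$.
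\end{proof}

\section{Proofs in Section \ref{sec:thin}}\label{sec:proof3}

\subsection{Proof of Theorem \ref{thm:edge}}\label{sec:edgeproof}

We give the proof for $\GG=\GG_{\prec,E}$ with any stable $E$. Being $0$-$1$ vectors, all the $c_G$ are vertices. Two vertices span an edge exactly when no convex representation of their midpoint uses another vertex. This proves ``only if''.

For ``if'', let $\mathcal L=\{L\in\GG:c_L\in\{c_G,c_H\}\}$. Exchanges use no new arcs. So an exchange between two members of $\mathcal L$ gives two members of $\mathcal L$: this is the hypothesis when their imsets differ, and it is clear when they are equal.

Put $y=x_G+x_H$. Suppose that $L\in\GG$ has positive weight in a convex representation of $y/2$. We must show that $L\in\mathcal L$. Doubling the same combination of family variables gives a $2$-flow $\eta$ on $E$. It has boundary $y$, it satisfies \eqref{eq:cl}, and it is positive on the arcs of $L$. Below, $f=f_{C,k}$ and $b=|C|-k\le2$ refer to an arbitrary antichain cluster.

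Let $\eta^0$ be the integral flow given by Lemma \ref{lem:flow} for $y$. With the corresponding $m$,
\begin{equation}\label{eq:eta0}
\ip{f}{\eta^0}=\ip{m}{y}=\ip{\nabla m}{\eta}\le\ip{f}{\eta}\le2b.
\end{equation}

Next let $e$ be an arc of $L$. Since $\eta$ is a convex combination of integral flows on $E$ with boundary $y$, one of these uses $e$. So Lemma \ref{lem:flow} applies to $y-\partial\one_e$. Adding $\one_e$ to the flow it gives, we obtain an integral flow $\eta^e$ with boundary $y$ and $\eta^e(e)\ge1$. For the corresponding $m$ and $\delta=f(e)-\nabla m(e)\in\{0,1\}$ we have
\[
\ip{f}{\eta^e}=\ip{m}{y}+\delta,\qquad \ip{m}{y}+\delta\,\eta(e)\le\ip{f}{\eta}\le2b.
\]
As $\eta(e)>0$ and $\ip{m}{y}$ is an integer, it follows that $\ip{f}{\eta^e}\le2b$.

By Lemma \ref{lem:glue}(a), each of $\eta^0$ and the $\eta^e$ decomposes into two graphs of $\GG$. By hypothesis these graphs lie in $\mathcal L$. So $\xi=2\eta^0+\sum_e\eta^e$ decomposes into $r=2n+4$ members of $\mathcal L$.

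Now $\xi-\eta_L$ is an integral $(r-1)$-flow, and we check that it satisfies \eqref{eq:cl}. This is clear if $\ip{f}{\eta_L}=b$. Otherwise $\ip{f}{\eta}<2b$. Then \eqref{eq:eta0} gives $\ip{f}{\eta^0}\le2b-1$, and so $\ip{f}{\xi}\le rb-2\le(r-1)b$. By Lemma \ref{lem:glue}(a), $\xi$ has a decomposition containing $L$. By Lemma \ref{lem:glue}(b), it arises by exchanges from a decomposition within $\mathcal L$. Hence $L\in\mathcal L$. \qed

\subsection{Proof of Theorem \ref{thm:facet}}\label{sec:facetproof}

\emph{Step 1: the cut inequalities of bonds and the inequalities \textup{(II)} describe $\PP_\prec$.} They are valid. Conversely, let $x$ satisfy them.

The components of a closed collection are closed. Let $U$ be closed and connected, and let $V_1,\dots,V_p$ be the components of its complement. Then each $2^N\setminus V_i$ is a bond, and $x(U)=\sum_ix(2^N\setminus V_i)$ because $x(2^N)=0$. So $x$ satisfies all cut inequalities. By Gale's theorem it is the boundary of a flow. The $1$-flow $\eta$ given by Lemma \ref{lem:flow} has
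\[
\ip{f_{C,k}}{\eta}=\ip{m_{C,k}-\one_W}{x}\le|C|-k
\]
for each antichain cluster and a suitable admissible $W$. By Lemma \ref{lem:glue}(c), $\eta\in\mathbf F$, so $x\in\PP_\prec$.

\medskip
\emph{Step 2: a bond $U$ that blocks a node does not define a facet.} Choose a blocked node $v$ whose first tier is as early as possible. Suppose this tier is $K_{t+1}$ with $t\ge1$, so that $D(v)=N_t^-\ne\emptyset$. For each $R\subseteq N_t^-$, the bond contains the inner set $R+v$ of $B(t,R)$, but not $R$. There are at least two such branches and $U$ is connected, so by \eqref{eq:branch} it contains an end of each. Thus the link $u_t$ exists and all arcs $(R,u_t)$ enter $U$. Then $u_t$ is blocked, contrary to the choice of $v$.

So $v\in K_1$, $\emptyset\notin U$, and $X=\{w\in K_1:\{w\}\in U\}$ contains $v$. Let $F$ be the face $x(U)=0$, which we may assume nonempty. Let $G$ be on $F$, so that no arc of $G$ enters $U$. Take $w\in X$ and $S=pa_G(w)$.
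\begin{itemize}
\item If $S\not\subseteq K_1$, then $w=u_1$ and $\dn S\supseteq K_1-w\ne\emptyset$.
\item If $S\subseteq K_1$, then $S+w\in U$ because $U$ is closed, and hence $S\in U$. So $S$ meets $X$, or $S$ has two elements and equals $K_1-w$.
\end{itemize}
If $|X|\ge2$, then $\dn pa_G(w)$ meets $X$ for all $w\in X$, contradicting Proposition \ref{prop:local}. Hence $X=\{v\}$ and $\dn pa_G(v)\supseteq K_1-v\ne\emptyset$. Fix a pair $C\subseteq K_1$ containing $v$. Then $\ip{f_{C,1}}{\eta_G}=1$ for all $G$ on $F$.

Take $x$ in the relative interior of $F$, and take $\eta$ as in Step 1. It is a convex combination of vectors $\eta_G$ with $G$ on $F$. So $\ip{f_{C,1}}{\eta}=1$, and an inequality (II) is tight at $x$, hence on all of $F$. Step 4 below shows that this inequality defines a facet containing the complete graphs. Those graphs are not on $F$, because their arcs form a path from $\emptyset\notin U$ to $N\in U$. So $F$ is not a facet.

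\medskip
Call a function $T\mapsto\alpha+\sum_{v\in T}\alpha_v$ \emph{modular}. By \eqref{eq:x}, $\ip{m}{x}$ is independent of the point $x$ exactly when $m$ is modular. Since $\PP_\prec$ has full dimension, a nonempty proper face defined by $m$ is a facet if every $m'$ that is constant on the face is a multiple of $m$ plus a modular function.

\medskip
\emph{Step 3: each inequality \textup{(I)} defines a facet.} For every $v$ choose $S_v\subseteq D(v)$ such that $(S_v,v)$ does not enter $U$. These arcs give a graph on the face. By Proposition \ref{prop:local}, replacing one of them by any arc $(S,v)$ with the same label gives a graph in $\GG_\prec$. It is on the face exactly when $(S,v)$ does not enter $U$. Some arc enters $U$, so the face is proper.

If $m'$ is constant on the face, then on the arcs not entering $U$ the value of $\nabla m'$ depends only on the label. After subtracting a modular function, this value is zero. Since $U$ and its complement are connected, $m'$ is then a constant plus a multiple of $\one_U$.

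\medskip
\emph{Step 4: each inequality \textup{(II)} defines a facet.} Let $C\subseteq K_t$, $f=f_{C,k}$ and $m=m_{C,k}-\one_W$. Call an arc \emph{tight} if $\nabla m=f$ on it. A graph $G$ is on the face exactly when all its arcs are tight and $\ip{f}{\eta_G}=|C|-k$. The empty graph is not on it.

The tight arcs connect all of $2^N$. Indeed, by \eqref{eq:late} the arcs within $W$ and the arcs leaving $W$ are tight. By (W3) they connect each set in $W$ to a set outside $W$. For a nonempty $T\notin W$, choose $v$ maximal in $T$, with $v\notin N_t$ if $T\not\subseteq N_t$. The arc $(T-v,v)$ is not $t$-late. So $T-v\notin W$ and the arc is tight. Repeating this step leads to $\emptyset$.

Call $(I,v)$ an \emph{ideal arc} if $I$ and $I+v$ are ideals. No member $T$ of $W$ is an ideal, since $|T\cap C|<k\le|\dn T\cap C|$. So ideal arcs are tight, and the complete graphs of $\GG_\prec$ are on the face. Every ideal arc belongs to such a graph.

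Let $m'$ be constant on the face. Shrinking one parent set in a complete graph shows that
\begin{equation}\label{eq:shrink}
\begin{gathered}
\nabla m'(S,v)=\nabla m'(I,v)\ \text{ whenever $(I,v)$ is an ideal arc,}\\
\text{$S\subseteq I$, $(S,v)$ is tight, and $f(S,v)=f(I,v)$.}
\end{gathered}
\end{equation}
Subtract a modular function so that $\nabla m'(D(v),v)=0$ for all $v$. As $C$ is an antichain, $f(D(v),v)=0$. So by \eqref{eq:shrink}, $\nabla m'=0$ on all ideal arcs with $f=0$.

We show that $\nabla m'$ has a single value $\lambda$ on the ideal arcs with $f=1$. Let $J=N_t\setminus K_t$. For such an arc $(I,v)$ put $X=I\cap C$. Applying \eqref{eq:shrink} twice, with $S=I\cap(J\cup X)$, gives $\nabla m'(I,v)=\nabla m'(J\cup X,v)$. So it suffices to consider $h(X)=m'(J\cup X)-m'(J)$ for $X\subseteq C$. This function vanishes for $|X|\le k$. If $k=|C|-1$, take $\lambda=h(C)$. If $|C|=3$ and $k=1$, then \eqref{eq:shrink} gives $h(\{v,w\})=h(C)-h(C-v)$ for all $v\ne w$ in $C$. Hence $h$ has the same value on all three pairs, and this value is the required $\lambda$.

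For any tight arc $(S,v)$, apply \eqref{eq:shrink} with $I=\dn S\cup D(v)$. We get $\nabla m'=\lambda f=\lambda\nabla m$ on all tight arcs. By connectivity, $m'-\lambda m$ is constant.

\medskip
\emph{Step 5: the facets are distinct.} Consider the arcs used by the graphs on a facet. For (I) these are the arcs not entering $U$. They form two components, and $U$ is the one avoiding $\emptyset$. For (II) they are the tight arcs, which form one component. So only two inequalities of type (II) could define the same facet. Their functions $m,\tilde m$ would then make $m-\lambda\tilde m$ modular for some $\lambda>0$.

For distinct ideal arcs $(I,v)$ and $(I,w)$, the number
\[
m(I+v+w)-m(I+v)-m(I+w)+m(I)
\]
is $1$ if $v,w\in C$ and $|I\cap C|=k-1$, and it is $0$ otherwise. These numbers are not affected by modular functions, and they determine $(C,k)$. So the clusters agree and $\lambda=1$. The modular function $m-\tilde m$ then vanishes on a maximal chain of ideals, so it is zero. \qed

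\section{Proofs in Section \ref{sec:gen}}\label{sec:proof4}

\subsection{Proof of Theorem \ref{thm:iff}}

For thin orders the inequalities suffice by Theorem \ref{thm:facet}. Otherwise there is a set $V=\{1,2,3,4\}$ of nodes such that $1$ and $2$ are both incomparable with $3$ and $4$. After renaming, we are in one of two cases:
\begin{itemize}
\item[(A)] $1\prec2$ and $4\not\prec3$;
\item[(B)] $V$ is an antichain.
\end{itemize}
We define $1$-flows $\eta,\eta'$ in case (A) and $\eta''$ in case (B). Each node outside $V$ has the parent set $\emptyset$ with weight $1$. Each node of $V$ has the following two parent sets, with weight $1/2$ each:
\[
\begin{array}{c|cccc}
 &\text{node }1&\text{node }2&\text{node }3&\text{node }4\\\hline
\eta&\emptyset,\ 34&1,\ 3&\emptyset,\ 1&1,\ 2\\
\eta'&\emptyset,\ 34&1,\ 4&1,\ 2&\emptyset,\ 1\\
\eta''&2,\ 34&\emptyset,\ 1&\emptyset,\ 24&\emptyset,\ 23
\end{array}
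\]
The flow $\eta'$ arises from $\eta$ by replacing the arcs $\emptyset\to3\to23$ and $2\to24$ with the arcs $\emptyset\to4\to24$ and $2\to23$. So $\partial\eta=\partial\eta'$. Let $x=\partial\eta$ in case (A) and $x=\partial\eta''$ in case (B). Being the boundary of a flow, $x$ satisfies all cut inequalities.

\medskip
\emph{The point $x$ satisfies all lifted cluster inequalities.} It is enough to find, for each cluster $(C,k)$, a flow with boundary $x$ on which $f_{C,k}$ sums to at most $|C|-k$. For $C\subseteq V$ and $k=1$, the doubled sums are as follows:
\[
\begin{array}{c|cccccc|cccc|c}
C&12&13&14&23&24&34&123&124&134&234&1234\\\hline
\eta&1&2&3&1&1&0&4&4&4&2&6\\
\eta''&2&1&1&1&1&2&4&4&3&2&5\\\hline
2(|C|-1)&2&2&2&2&2&2&4&4&4&4&6
\end{array}
\]
The only excess is for $\eta$ and $C=\{1,4\}$. There we use $\eta'$, whose doubled sum is $2$.

Now let $C\subseteq V$ and $k\ge2$. No arc of $\eta$ or $\eta''$ has $|\dn S\cap V|\ge3$. Two arcs of $\eta$ have $|\dn S\cap V|=2$. Three arcs of $\eta''$ do, and at most two of these count for any one triple $C$. So the bounds hold.

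For a general $C$, let $j=|C\setminus V|$. Labels outside $V$ contribute nothing. If $k\le j$, the sum is at most $|C\cap V|\le|C|-k$. If $k>j$, then $f_{C,k}\le f_{C\cap V,k-j}$ on the arcs used, and these two clusters have the same bound.

\medskip
\emph{The point $x$ is not in $\PP_\prec$.} By \eqref{eq:c}, $c(S)=0$ for each pair $S\not\subseteq V$. So a convex representation of $x$ could use only graphs with all edges inside $V$.

In case (A) such graphs satisfy
\[
c(13)+c(14)-x(\{2\})\le2.
\]
Indeed, $-x_G(\{2\})$ is at most the number of nodes $v$ with $pa_G(v)=\{2\}$. Such a node is $3$ or $4$. It comes after $2$, and hence after $1$, in an underlying ordering extending $\prec$, so it is not adjacent to $1$. At our point the left side is $1+1+\frac12$.

In case (B) we use the inequality
\[
c(12)+c(134)+c(234)-c(1234)\le2,
\]
which is known from the polytope of all DAGs on four nodes \cite{SV,CHS}. It is valid because, if the first three terms equal $1$, the last node of $V$ in an underlying ordering has the other three as parents. At our point the left side is $1+\frac12+1-0$. \qed

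\subsection{Proof of Theorem \ref{thm:restrict}}

The statement on edges was proved in Section \ref{sec:edgeproof}. The inequalities are valid by the proof of Proposition \ref{prop:valid}. Let $x$ satisfy them. Gale's theorem, applied to the arcs of $E$, gives a flow on $E$ with boundary $x$. The $1$-flow $\eta$ of Lemma \ref{lem:flow} then satisfies \eqref{eq:cl}. By Lemma \ref{lem:glue}(c) it is a convex combination of vectors $\eta_G$. These graphs have all their arcs in $E$, so $x\in\PP_{\prec,E}$. \qed

\section{Discussion}\label{sec:dis}

\subsection{Connection to linear programming}\label{sec:lp}

Let $\prec$ be thin. At most three arcs of $\Gamma$ enter any set, and there are at most $5n$ antichain clusters. By Lemma \ref{lem:glue}(c), $\PP_\prec=\partial\mathbf F$ is thus a projection of a polytope with at most $3\cdot2^n+5n$ facets. So the many facets in Example \ref{ex:band} do not obstruct optimization.

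Adjacency can even be tested in time polynomial in $n$. A flow with boundary $(x_G+x_H)/2$ uses only arcs on directed paths between the at most $4n$ sets where this vector is nonzero. A path from $S$ to $T$ visits only sets $S\cup I$, where $I$ is an ideal of the order induced on $T\setminus S$. There are $O(n^3)$ such ideals. Hence linear programs of polynomial size find which defining inequalities of $\mathbf F$ are tight at all points of $\mathbf F$ with this boundary. They define the preimage of the smallest face containing $c_G$ and $c_H$, and a rank computation gives the dimension of that face.

\subsection{Open problems}

Theorem \ref{thm:iff} shows that every order that is not thin needs inequalities of a new kind, but it does not list them. The first cases to study are a union of two chains, and disjoint tiers of four nodes.

We also do not know whether Theorem \ref{thm:edge} needs thinness. For the empty order this is the question of Linusson and Restadh \cite{LR}. Finally, the system in Theorem \ref{thm:restrict} is complete but can be redundant, and it would be useful to identify its facets under a bound on the number of parents.

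\begin{thebibliography}{99}

\bibitem{BC} M.~Bartlett and J.~Cussens, \emph{Advances in Bayesian network learning using integer programming}, Proc. UAI, 2013; arXiv:1309.6825.

\bibitem{CHP} J.~I. Coons, B.~Hollering, and N.~Chakrabarty Paul, \emph{Polyhedral geometry of degree-bounded characteristic imset polytopes}, arXiv:2611.09633, 2026.

\bibitem{Cus} J.~Cussens, \emph{Bayesian network learning with cutting planes}, Proc. UAI, 2011; arXiv:1202.3713.

\bibitem{CHS} J.~Cussens, D.~Haws, and M.~Studen\'y, \emph{Polyhedral aspects of score equivalence in Bayesian network structure learning}, Math. Program., 164 (2017); arXiv:1503.00829.

\bibitem{CJKB} J.~Cussens, M.~J\"arvisalo, J.~H. Korhonen, and M.~Bartlett, \emph{Bayesian network structure learning with integer programming: polytopes, facets and complexity}, J. Artificial Intelligence Res., 58 (2017); arXiv:1605.04071.

\bibitem{Fis} P.~C. Fishburn, \emph{Interval Orders and Interval Graphs}, Wiley, 1985.

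\bibitem{HJS} B.~Hollering, J.~Johnson, and L.~Solus, \emph{Hyperplane representations of interventional characteristic imset polytopes}, arXiv:2404.18500, 2024.

\bibitem{JSGM} T.~Jaakkola, D.~Sontag, A.~Globerson, and M.~Meila, \emph{Learning Bayesian network structure using LP relaxations}, Proc. AISTATS, 2010.

\bibitem{LR} S.~Linusson and P.~Restadh, \emph{Rhombus criterion and the chordal graph polytope}, arXiv:2305.05275, 2023.

\bibitem{LRS} S.~Linusson, P.~Restadh, and L.~Solus, \emph{On the edges of characteristic imset polytopes}, arXiv:2209.07579, 2022.

\bibitem{PK} P.~Parviainen and M.~Koivisto, \emph{Finding optimal Bayesian networks using precedence constraints}, J. Mach. Learn. Res., 14 (2013).

\bibitem{Sch} A.~Schrijver, \emph{Combinatorial Optimization: Polyhedra and Efficiency}, Springer, 2003.

\bibitem{SH} M.~Studen\'y and D.~Haws, \emph{On polyhedral approximations of polytopes for learning Bayesian networks}, J. Algebr. Stat., 4 (2013), pp.~59--92.

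\bibitem{SHL} M.~Studen\'y, R.~Hemmecke, and S.~Lindner, \emph{Characteristic imset: a simple algebraic representative of a Bayesian network structure}, Proc. PGM, 2010.

\bibitem{SV} M.~Studen\'y and J.~Vomlel, \emph{On open questions in the geometric approach to structural learning Bayesian nets}, Internat. J. Approx. Reason., 52 (2011).

\bibitem{Sul} S.~Sullivant, \emph{Toric fiber products}, J. Algebra, 316 (2007).

\bibitem{XY} J.~Xi and R.~Yoshida, \emph{The characteristic imset polytope of Bayesian networks with ordered nodes}, SIAM J. Discrete Math., 29 (2015), pp.~697--715; arXiv:1206.0406.

\end{thebibliography}

\end{document}
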